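# A sharp dimension-free lower bound for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang and Mao proved that a projection algorithm converges for a class of pseudomonotone strong vector equilibrium problems on compact convex subsets of a Hilbert space. We ask how fast such problems can be solved. Consider real pseudomonotone bifunctions that are 1-Lipschitz in each variable and convex in the second, on compact convex subsets of the unit ball. We prove that every randomized algorithm using local information needs, in the worst case, order $\varepsilon^{-4}$ evaluations to find $x$ with $f(x,y)\ge-\varepsilon$ for all $y$. The hard feasible set depends on $\varepsilon$ and has dimension polynomial in $1/\varepsilon$. A deterministic subgradient method matches the bound up to a constant factor, and both bounds extend to concave moduli of continuity in the first variable. We also show that the algorithm of Huang, Wang and Mao, with exact steps, has worst-case iteration count of order $\varepsilon^{-4}$. This order is attained by a run on a monotone variational inequality in $\mathbb R^4$.

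*Keywords:* Equilibrium problem, pseudomonotone bifunction, auxiliary problem, oracle complexity, lower bound.

*2020 MSC:* 49J40, 90C33, 90C60, 68Q17.

## 1. Introduction

Let $X$ be a nonempty compact convex subset of a real Hilbert space $H$. Given $f:X\times X\to\mathbb R$, the equilibrium problem [2] asks for $\bar x\in X$ with
$$f(\bar x,y)\ge0,\quad\forall y\in X.\tag{EP}$$
When $f$ takes values in a space ordered by a convex cone $C$, the corresponding strong vector equilibrium problem is
$$f(\bar x,y)\in C,\quad\forall y\in X.\tag{SVEP}$$
Projection methods approach these problems through the auxiliary, or Minty, problem
$$f(y,\bar x)\in-C,\quad\forall y\in X.\tag{AP}$$

In 2003, Iusem and Sosa [7] proposed to solve EP by projecting repeatedly onto an almost most violated constraint of AP. In 2008, Tran, Muu and Nguyen [11] developed extragradient and linesearch methods for pseudomonotone bifunctions. In 2017, Huang, Wang and Mao [6] carried the Iusem–Sosa method over to SVEP in Hilbert spaces. Under their standing assumptions, it converges whenever AP is solvable [6, Corollary 4.7]. In particular, it converges under two pseudomonotonicity hypotheses [6, Corollary 4.8 and Theorem 4.9]. No rate is given in [6].

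Dimension-free rates are known for two subclasses. For Lipschitz convex minimization, where $f(x,y)=\phi(y)-\phi(x)$, Nemirovski and Yudin [9] showed that order $\varepsilon^{-2}$ evaluations are necessary and sufficient; see [12] for randomized methods. For pseudomonotone variational inequalities with a Lipschitz operator, Dang and Lan [5] proved an $O(\varepsilon^{-2})$ upper bound.

Anagnostides, Farina, Sandholm and Zhang [1] solve Lipschitz variational inequalities with a Minty solution in time polynomial in the dimension and $\log(1/\varepsilon)$. They also prove that finding a Minty solution is hard, which is a different task from ours. The recent lower bounds in [10, 13] concern monotone operators. For Lipschitz pseudomonotone equilibrium problems, we know of no published lower bound exceeding the order $\varepsilon^{-2}$ inherited from convex minimization.

We show that the correct order is $\varepsilon^{-4}$. More generally, suppose that $f$ is Lipschitz and convex in $y$ and has modulus of continuity $\omega$ in $x$. Then the dimension-free complexity for local oracles is
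$$\bigl(\varepsilon\,\omega^{-1}(\varepsilon)\bigr)^{-2},$$
up to absolute constants multiplying the bound and the argument of $\omega^{-1}$ (Theorems 4.1 and 4.3). The upper bound needs only solvability of AP. The lower bound holds for bifunctions satisfying both pseudomonotonicity hypotheses of [6]. Thus, over general compact convex sets, these hypotheses permit no faster local method. Theorem 4.7 gives the same order for the number of iterations of the algorithm in [6].

The lower bound combines two constructions. The first is a pseudomonotone bifunction that forces an algorithm to treat about $\omega^{-1}(\varepsilon)^{-2}$ coordinates one after another. The second uses the shape of $X$ to hide each coordinate behind about $\varepsilon^{-2}$ queries, while preserving the modulus of continuity.

## 2. Preliminaries

Throughout, $Z$ is a real normed space, $C\subseteq Z$ is a closed convex pointed cone, and $e\in C$ has norm one. The *scalar case* is $Z=\mathbb R$, $C=\mathbb R_+$, $e=1$. Finite-dimensional spaces carry the Euclidean norm. We write
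$$t_+=\max\{t,0\},\qquad [t]=\min\{1,t_+\}.$$

**Definition 2.1.** A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$ on $[0,2]$.

Examples are $\omega(t)=2^{1-\nu}t^\nu$ with $0<\nu\le1$. Every modulus satisfies
$$\omega(t)\ge\omega(\delta)\min\{1,t/\delta\},\qquad t\ge0,\ \delta>0.\tag{2.1}$$

**Definition 2.2.** Let $X$ be a nonempty compact convex subset of the closed unit ball of $H$. A bifunction $f:X\times X\to Z$ is *$\omega$-admissible* if:

(A1) $f(x,x)=0$ and $f(x,\cdot)$ is $C$-convex for every $x\in X$;

(A2) $\|f(x,y)-f(x',y')\|\le\omega(\|x-x'\|)+\|y-y'\|$ for all $x,x',y,y'\in X$;

(A3) AP has a solution.

Its *residual* is $r(x)=\max_{y\in X}\operatorname{dist}(f(x,y),C)$. A point $x\in X$ is an *$\varepsilon$-solution* if $r(x)\le\varepsilon$. In the scalar case, this means that $f(x,y)\ge-\varepsilon$ for all $y\in X$.

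**Definition 2.3** ([6, Definition 2.10]). A scalar bifunction $f$ is

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(iii) *strongly pseudomonotone* if $f(x,y)>0$ implies $f(y,x)<0$.

We use (iii) only in this sense. It should not be confused with the condition of the same name that involves a quadratic term.

**Definition 2.4.** A *local oracle* answers queries $(x,y)\in X\times X$. It gives the same answer for any two bifunctions that agree on a neighborhood of $(x,y)$ in $X\times X$.

A deterministic *local algorithm* knows $X$, $\omega$ and $\varepsilon$. It makes adaptive queries to a local oracle and outputs a point of $X$. Computations not involving $f$ are free. A randomized local algorithm is a random choice of a deterministic one.

A local oracle may return values, subgradients and derivatives in both variables, or even the entire germ of $f$.

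**Lemma 2.5.** *Let $f$ be scalar and $\omega$-admissible. For each $x\in X$, the set*
$$\{g\in H: f(x,y)\ge\langle g,y-x\rangle\ \ \forall y\in X\}$$
*has an element $g(x)$ of least norm, and $\|g(x)\|\le1$. This vector is determined by the germ of $f$ at $(x,x)$.*

*Proof.* The set is closed and convex. The function $v\mapsto\min_{y\in X}\{f(x,y)+\|v-y\|\}$ is a convex 1-Lipschitz extension of $f(x,\cdot)$ to $H$. Any of its subgradients at $x$ belongs to the set and has norm at most one. By convexity, the defining inequality holds on $X$ as soon as it holds near $x$. □

**Lemma 2.6.** *For an integer $J\ge2$ and $0<\rho<1$, there are $J$ unit vectors in dimension $n=\lceil4\rho^{-2}\ln J\rceil$ whose pairwise inner products have absolute value at most $\rho$.*

*Proof.* This is standard. Choose the vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, a given pair fails with probability at most $2\exp(-n\rho^2/2)\le2/J^2$. There are fewer than $J^2/2$ pairs. □

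## 3. Auxiliary bifunctions

In this section we construct the hard problems. Fix an even integer $R\ge2$ and an integer $S\ge2$, and put
$$N=R^2,\qquad M=S^2.$$

We begin with a rule that distributes one unit among $N$ demands in their natural order. Let $d=(d_1,\dots,d_N)$ have positive entries with sum at least one. The function
$$s\mapsto\sum_{b=1}^N[s-b+1]\,d_b$$
is continuous and strictly increasing on $[0,N]$. Let $q(d)$ be the point where it equals one, and put $c_b(d)=[q(d)-b+1]$. Then
$$\sum_bc_b(d)d_b=1,\qquad\sum_bc_b(d)=q(d),\tag{3.1}$$
and
$$c_b(d)d_b=\min\Big\{1,\sum_{i\le b}d_i\Big\}-\min\Big\{1,\sum_{i<b}d_i\Big\}.\tag{3.2}$$

For $z\in[0,1]^N$ and $h\in\mathbb R^N$, define
$$d_b(z)=z_b^2+\frac1N,\qquad
\Psi(z,h)=\sum_{b=1}^Nc_b(d(z))\,z_b\max\{2h_b,-Rz_b\}.$$
The truncation at $-Rz_b$ is what makes $\Psi$ Lipschitz in $z$ with a constant of order $R$.

**Lemma 3.1.** *Let $z,z'\in[0,1]^N$.*

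(i) *The function $\Psi(z,\cdot)$ is convex, nondecreasing in each coordinate, and 2-Lipschitz.*

(ii) *If $h_b\le3$ for all $b$, then*
$$|\Psi(z,h)|\le3R,\qquad|\Psi(z,h)-\Psi(z',h)|\le14R\|z-z'\|.$$

*Proof.* Write $d_b,c_b$ for the quantities associated with $z$, and $d'_b,c'_b$ for those associated with $z'$.

(i) The coefficients $c_bz_b$ are nonnegative, and $\sum_bc_b^2z_b^2\le\sum_bc_bd_b=1$. All three assertions follow.

(ii) Put $G_b=z_b\max\{2h_b,-Rz_b\}$, and define $G'_b$ in the same way from $z'$. The maximum lies between $-Rz_b$ and $6$, and $d_b\ge2z_b/R$. Hence
$$|G_b|\le3Rd_b,\qquad|G'_b-G_b|\le\bigl(6+R(z_b+z'_b)\bigr)|z_b-z'_b|.\tag{3.3}$$
The first inequality and (3.1) give $|\Psi(z,h)|\le3R$.

By symmetry, assume that $q(d)\le q(d')$. Then $c_b\le c'_b$ for all $b$, so both $(c_bz_b)_b$ and $(c_bz'_b)_b$ have norm at most one. Consequently,
$$\sum_bc_b(z_b+z'_b)|z_b-z'_b|\le2\|z-z'\|.\tag{3.4}$$
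Now write
$$\Psi(z',h)-\Psi(z,h)=\sum_bc_b(G'_b-G_b)+\sum_b(c'_b-c_b)G'_b.$$
By (3.3), (3.4) and $\sqrt N=R$, the first sum has absolute value at most $8R\|z-z'\|$. By (3.1), (3.3) and (3.4), the second has absolute value at most
$$3R\sum_b(c'_b-c_b)d'_b=3R\sum_bc_b(d_b-d'_b)\le6R\|z-z'\|.\qquad\square$$

For $a,a'\in\mathbb R^N$, put
$$z_b(a)=[2-a_b],\qquad h_b(a,a')=\min\{a_b,2\}-a'_b,\qquad
\Phi(a,a')=\Psi(z(a),h(a,a')).$$
Since $z_b(a)h_b(a,a')=z_b(a)(a_b-a'_b)$, we have $\Phi(a,a)=0$. The next lemma shows that a potential controls the sign of $\Phi$.

**Lemma 3.2.** *There is a function $Q:\mathbb R^N\to(0,N]$ such that*
$$Q(a')\ge Q(a)\ \Rightarrow\ \Phi(a,a')\le0,\qquad
Q(a')>Q(a)\ \Rightarrow\ \Phi(a,a')<0.$$
*Moreover, $Q(a)=N$ if $a_b\ge2$ for all $b$.*

*Proof.* Define
$$D(t)=\begin{cases}
\dfrac1N+(2-t)_+^2,&t\ge1,\\[2mm]
\Big(1+\dfrac1N\Big)\exp\Big(\dfrac{2(1-t)}{1+1/N}\Big),&t<1.
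\end{cases}$$
This function is convex and continuously differentiable, and $D\ge1/N$. Let
$$Q(a)=q\bigl(D(a_1),\dots,D(a_N)\bigr).$$
The last assertion of the lemma is immediate.

Fix $a$, and abbreviate $z_b=z_b(a)$, $d_b=d_b(z)$ and $c_b=c_b(d)$. If $a_b\ge1$, then $D(a_b)=d_b$. If $a_b<1$, both numbers exceed one. Thus (3.2) gives
$$w_b:=c_bd_b=[Q(a)-b+1]\,D(a_b).\tag{3.5}$$

We claim that
$$\max\Big\{\frac{2z_b(a_b-a'_b)}{d_b},-\frac{Rz_b^2}{d_b}\Big\}\le\frac{D(a'_b)}{D(a_b)}-1.\tag{3.6}$$
For the first entry, this follows from convexity of $D$, because $-D'(a_b)/D(a_b)=2z_b/d_b$ on both branches. For the second entry, if $a_b\ge1$, the right side is at least $1/(Nd_b)-1=-z_b^2/d_b$. If $a_b<1$, the second entry equals $-R/(1+1/N)\le-1$. This proves (3.6).

Multiply (3.6) by $w_b$ and sum. Using (3.5), we obtain
$$\Phi(a,a')\le\sum_b[Q(a)-b+1]\,D(a'_b)-1.$$
By the definition of $Q(a')$, the right side has the same sign as $Q(a)-Q(a')$. □

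We next construct the feasible set. Put
$$\xi=\frac1{100RM},\qquad A=\frac{10NM}{\xi}=1000R^3M^2.$$
Consider words of lengths $1,\dots,M$ over an alphabet of $A$ letters. Words of length $M$ are called *leaves*. We write $\sigma|l$ for the prefix of $\sigma$ of length $l$, and $\tau\preceq\sigma$ when $\tau$ is a prefix of $\sigma$.

Apply Lemma 2.6 with $\rho=\xi/(2M)$ to obtain a unit vector $\mathbf a_\tau\in\mathbb R^n$ for every word $\tau$. There are at most $2A^M$ words, so
$$n=O\bigl(R^2M^5\log(RM)\bigr).\tag{3.7}$$
For leaves $\sigma$ and words $\tau$, define
$$v_\sigma=\frac12\Big(\mathbf a_\sigma+\frac1S\sum_{l=1}^{M-1}\mathbf a_{\sigma|l}\Big),\qquad
\ell_\tau(v)=\begin{cases}2\langle\mathbf a_\tau,v\rangle,&\tau\text{ a leaf},\\2S\langle\mathbf a_\tau,v\rangle,&\text{otherwise}.\end{cases}$$
The coefficients of $2v_\sigma$ have sum at most $2S$ and sum of squares at most $2$. Therefore $\|2v_\sigma\|^2\le2+4M\rho\le4$, and
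$$\bigl|\ell_\tau(v_\sigma)-\mathbf 1_{\{\tau\preceq\sigma\}}\bigr|\le2M\rho=\xi.\tag{3.8}$$

Let $X\subset(\mathbb R^n)^N$ consist of the points $x=(x_1,\dots,x_N)$ of the form
$$x_b=\sum_\sigma\lambda_{b,\sigma}v_\sigma,\qquad\lambda_{b,\sigma}\ge0,\qquad\sum_b\Big(\sum_\sigma\lambda_{b,\sigma}\Big)^2\le1.$$
This is a compact convex subset of the unit ball. For each $x\in X$, fix one such representation once and for all, and put
$$\mu_b^x(\tau)=\sum_{\sigma\succeq\tau}\lambda_{b,\sigma}.$$
These masses do not increase when a word is extended. Their sum over words of a given length is at most one. By (3.8),
$$|\ell_\tau(x_b)-\mu_b^x(\tau)|\le\xi.\tag{3.9}$$

An instance is specified by a sequence of leaves $\pi=(\sigma_1,\dots,\sigma_N)$, which we also regard as a string of $NM$ letters. The set $X$ does not depend on $\pi$. Define
$$p_{b,l}(x)=16R\,\ell_{\sigma_b|l}(x_b)-\frac{M-l}{2M}\quad(1\le l<M),\qquad
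p_{b,M}(x)=8R\,\ell_{\sigma_b}(x_b),$$
and
$$u_b(x)=\min_{1\le l\le M}p_{b,l}(x),\qquad u(x)=(u_1(x),\dots,u_N(x)).$$

**Lemma 3.3.** *Each $u_b$ is concave, and the following hold for $x,x'\in X$.*

(i) *We have $u_b(x)\ge-1$. If $p_{b,M}(x)\ge1$, then $u_b(x)=p_{b,M}(x)$.*

(ii) *We have*
$$\|u(x)-u(x')\|\le32RS\|x-x'\|,\qquad\|z(u(x))-z(u(x'))\|\le16R\|x-x'\|.$$

(iii) *If $\mu_b^x(\sigma_b|l)\le\xi$, then $u_b=\min_{j\le l}p_{b,j}$ and $z_b\circ u=1$ on a neighborhood of $x$.*

*Proof.* Concavity holds because $u_b$ is a minimum of affine functions.

(i) By (3.9), for every $j\le M$,
$$p_{b,j}(x)\ge-16R\xi-\frac{M-j}{2M}\ge-1.\tag{3.10}$$
For $j<M$, (3.9) also gives $\ell_{\sigma_b|j}(x_b)\ge\ell_{\sigma_b}(x_b)-2\xi$. Thus
$$p_{b,j}(x)\ge2p_{b,M}(x)-32R\xi-\tfrac12\ge2p_{b,M}(x)-1,$$
which proves the second assertion.

(ii) Each $p_{b,j}$ depends only on $x_b$ and is $32RS$-Lipschitz. This gives the first estimate. By (i), the numbers $u_b(x)$ and $p_{b,M}(x)$ are either equal or both less than one. Hence
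$$z_b(u(x))=[2-p_{b,M}(x)].$$
The second estimate follows because $p_{b,M}$ is $16R$-Lipschitz.

(iii) The hypothesis gives $p_{b,M}(x)\le16R\xi<1$. If $l<M$, it also gives
$$p_{b,l}(x)\le32R\xi-\frac{M-l}{2M}.$$
For $j>l$, (3.10) then yields
$$p_{b,j}(x)-p_{b,l}(x)\ge\frac1{2M}-48R\xi>0.$$
These strict inequalities persist near $x$. □

The second estimate in (ii) does not contain $S$. This is why the depth $M$ of the hiding places does not spoil continuity in the first variable.

Finally, define
$$f_\pi(x,y)=\frac{\Phi(u(x),u(y))}{128RS},\qquad x,y\in X.$$

**Theorem 3.4.** *Let $\omega$ be a modulus with $\omega(1/R)\ge4/S$. For every $\pi$:*

(i) *$f_\pi$ is $\omega$-admissible, pseudomonotone and strongly pseudomonotone;*

(ii) *if $z_k(u(x))=1$ for some $k\le N/2$, then $r(x)\ge1/(256S)$.*

*Proof.* (i) We have $f_\pi(x,x)=0$. Convexity in $y$ follows from Lemma 3.1(i) and concavity of the $u_b$. Lemmas 3.1(i) and 3.3(ii) show that $f_\pi(x,\cdot)$ is $\frac12$-Lipschitz.

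By Lemma 3.3(i), every coordinate of $h(u(x),u(y))$ is at most $3$. Let $t=\|x-x'\|$. Changing the two arguments of $\Psi$ one at a time gives
$$\begin{aligned}
|f_\pi(x,y)-f_\pi(x',y)|
&\le\frac{\min\{6R,224R^2t\}+64RSt}{128RS}\\
&\le\frac2S\min\{1,Rt\}+\frac t2\le\omega(t).
\end{aligned}$$
The last inequality uses (2.1) and $t\le2$. Thus (A1) and (A2) hold.

By Lemma 3.2, $f_\pi(x,y)\ge0$ implies $Q(u(y))\le Q(u(x))$, and hence $f_\pi(y,x)\le0$. Likewise, $f_\pi(x,y)>0$ implies $Q(u(y))<Q(u(x))$, and hence $f_\pi(y,x)<0$.

To check (A3), let $\bar x_b=v_{\sigma_b}/(2R)$ for every $b$. Then $\bar x\in X$. Since $\ell_{\sigma_b}(v_{\sigma_b})\ge1/2$, Lemma 3.3(i) gives $u_b(\bar x)\ge2$. Therefore $Q(u(\bar x))=N$, and $f_\pi(y,\bar x)\le0$ for every $y\in X$.

(ii) Put $z=z(u(x))$, $d=d(z)$ and $c_b=c_b(d)$. Since $d_k>1$, we have $q(d)\le k\le N/2$. By (3.1),
$$\sum_bc_bz_b^2=1-\frac{q(d)}N\ge\frac12.$$
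Let $I=\{b:c_b>0\}$. At most one $b\in I$ has $c_b<1$, so $\sum_{b\in I}z_b^2\le2$. Define
$$y_b=\frac{2+Rz_b}{4R}\,v_{\sigma_b}\quad(b\in I),\qquad y_b=0\quad(b\notin I).$$
The vector of coefficients has norm at most $(2+\sqrt2)/4<1$, so $y\in X$.

For $b\in I$, Lemma 3.3(i) gives $u_b(y)\ge2+Rz_b$, whence $h_b(u(x),u(y))\le-Rz_b$. It follows that
$$\Phi(u(x),u(y))=-R\sum_bc_bz_b^2\le-\frac R2.$$
Dividing by $128RS$ proves (ii). □

The last lemma of this section says that a query normally reveals at most one new letter. For $1\le t\le NM$, write $t=(k-1)M+l$ with $1\le l\le M$. Call $(x,y)$ *$t$-blind for $\pi$* if
$$\mu_k^x(\sigma_k|l)\le\xi\quad\text{and}\quad\mu_k^y(\sigma_k|l)\le\xi.$$
This condition involves only the first $t$ letters of $\pi$.

**Lemma 3.5.** *Suppose that $\pi$ and $\pi'$ have the same first $t$ letters and that $(x,y)$ is $t$-blind for them. Then $f_\pi=f_{\pi'}$ on a neighborhood of $(x,y)$.*

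*Proof.* By Lemma 3.3(iii), $z_k\circ u=1$ near $x$ in both instances. On this neighborhood, (3.2) shows that $c_b=0$ for $b>k$, and that $c_1,\dots,c_k$ are determined by $u_1,\dots,u_{k-1}$. The latter functions are common to the two instances. By Lemma 3.3(iii) again, the two versions of $u_k$ agree near $x$ and near $y$. Hence all terms of $\Psi$ agree. □

## 4. Algorithms and their complexity

We can now prove the main result.

**Theorem 4.1.** *Let $\omega$ be a modulus, $0<\varepsilon\le10^{-4}$ and $\delta=\omega^{-1}(2000\varepsilon)$. There exist*

- *a compact convex subset $X$ of the unit ball of a Euclidean space whose dimension is polynomial in $1/(\varepsilon\delta)$, and*
- *a finite family of scalar $\omega$-admissible bifunctions on $X$, each pseudomonotone and strongly pseudomonotone,*

*with the following property. For every randomized local algorithm making fewer than*
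$$\frac1{2\cdot10^6\,\varepsilon^2\delta^2}$$
*queries, there is a member of the family on which it returns an $\varepsilon$-solution with probability at most $1/10$.*

*Proof.* We proceed in three steps.

(I) *Choice of parameters.* Let $S=\lceil1/(500\varepsilon)\rceil$, and let $R$ be the largest even integer not exceeding $1/\delta$. Since $\delta\le2000\varepsilon\le1/5$, we have $R\ge4$ and $R\ge1/(2\delta)$. Moreover,
$$\omega(1/R)\ge2000\varepsilon\ge\frac4S,\qquad\frac1{256S}>\varepsilon.$$
Take the set $X$ and the family $\{f_\pi\}$ from Section 3. Theorem 3.4 applies, and (3.7) bounds the dimension $Nn$ as claimed. The integer $T=NM/2$ satisfies
$$T\ge\frac1{2\cdot10^6\,\varepsilon^2\delta^2}.$$

Fix a deterministic algorithm making fewer than $T$ queries, and choose $\pi$ uniformly at random. By adding unused queries, we may assume that it makes exactly $T-1$. If its output is $\hat x$, regard $(\hat x,\hat x)$ as query number $T$.

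(II) *All queries are blind with probability at least $9/10$.* Let $E_t$ be the event that query $j$ is $j$-blind for every $j\le t$. We claim that the first $t$ letters determine whether $E_t$ occurs and, when it does, determine the first $t$ answers.

This is trivial for $t=0$. Suppose that it holds for $t-1$. On $E_{t-1}$, query $t$ is determined by the first $t-1$ letters. Whether it is $t$-blind is therefore determined by the first $t$ letters. If it is, Lemma 3.5 shows that its answer is also determined by those letters. This proves the claim.

Now condition on any $t-1$ initial letters for which $E_{t-1}$ occurs. Query $t$, say $(x,y)$, is then fixed, while letter $t$ is uniform on the alphabet. Write $t=(k-1)M+l$. The masses $\mu_k^x$ of the $A$ possible words $\sigma_k|l$ have sum at most one, so at most $1/\xi$ of them exceed $\xi$. The same holds for $y$. Consequently,
$$\Pr(E_{t-1}\setminus E_t)\le\frac2{\xi A},\qquad
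\Pr(E_T)\ge1-\frac{2T}{\xi A}=\frac9{10}.$$

(III) *Conclusion.* On $E_T$, Lemma 3.3(iii) gives $z_{N/2}(u(\hat x))=1$. By Theorem 3.4(ii), $r(\hat x)>\varepsilon$. Thus every deterministic algorithm succeeds on at most one tenth of the strings $\pi$. Averaging over the choices of a randomized algorithm yields a string on which its success probability is at most $1/10$. □

To show that Theorem 4.1 is sharp, we use the following method. Its inner loop is online gradient descent in a small ball, a device used in nonconvex optimization by Cutkosky, Mehta and Orabona [4].

**Algorithm 4.2.** Let $f$ be scalar, $\delta=\omega^{-1}(\varepsilon/2)$ and $K=\lceil64/\varepsilon^2\rceil$.

*Step 0.* Choose $x\in X$.

*Step 1.* Put $B=\{y\in X:\|y-x\|\le\delta\}$ and $w_1=x$. With $g$ as in Lemma 2.5, compute
$$w_{j+1}=P_B\Big(w_j-\frac{\delta}{\sqrt K}\,g(w_j)\Big),\qquad j=1,\dots,K.$$

*Step 2.* Define
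$$L(y)=\frac1K\sum_{j=1}^K\langle g(w_j),y-w_j\rangle,$$
and let $x^+$ be the projection of $x$ onto $\{y\in X:L(y)\le0\}$.

*Step 3.* If $\|x^+-x\|\le\delta/2$, output $x$. Otherwise replace $x$ by $x^+$ and repeat from Step 1.

**Theorem 4.3.** *Let $f$ be scalar and $\omega$-admissible, and let $0<\varepsilon\le1$. Algorithm 4.2 outputs an $\varepsilon$-solution after at most $1105\bigl(\varepsilon\,\omega^{-1}(\varepsilon/2)\bigr)^{-2}$ queries.*

*Proof.* By the subgradient inequality and (A2),
$$L(y)\le\frac1K\sum_{j=1}^Kf(w_j,y)\le f(x,y)+\frac\varepsilon2,\qquad y\in X.\tag{4.1}$$
If $\bar x$ solves AP, the first inequality gives $L(\bar x)\le0$. Thus $x^+$ exists, and
$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\|x^+-x\|^2.$$
There are therefore at most $16/\delta^2+1$ rounds. Each uses $K\le65/\varepsilon^2$ queries, which gives the stated count.

Put $\gamma=\delta/\sqrt K$. For $y\in B$, nonexpansiveness of the projection gives
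$$2\gamma\langle g(w_j),w_j-y\rangle\le\|w_j-y\|^2-\|w_{j+1}-y\|^2+\gamma^2.$$
Summing shows that $L\ge-\delta/\sqrt K$ on $B$.

In the final round, for every $y\in X$, the point $y'=x^++\frac\delta4(y-x^+)$ belongs to $B$. Since $L$ is affine and $L(x^+)\le0$,
$$\frac\delta4L(y)\ge L(y')\ge-\frac\delta{\sqrt K}.$$
Hence $L(y)\ge-\varepsilon/2$, and (4.1) gives $f(x,y)\ge-\varepsilon$. □

Combining the two theorems gives the exact order for power moduli.

**Corollary 4.4.** *Fix $0<\nu\le1$ and let $\omega(t)=2^{1-\nu}t^\nu$. Consider scalar $\omega$-admissible pseudomonotone problems, over all dimensions and all feasible sets allowed by Definition 2.2. As $\varepsilon\to0$, the optimal worst-case number of local queries needed to find an $\varepsilon$-solution is*
$$\Theta\bigl(\varepsilon^{-2-2/\nu}\bigr).$$
*This holds both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$. In the Lipschitz case, the order is $\varepsilon^{-4}$.*

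*Remark* 4.5. Theorem 4.1 relates to earlier work as follows.

(i) It applies to every cone considered here. The map $f_\pi e$ is $\omega$-admissible, and its residual is $\theta$ times that of $f_\pi$, where $\theta=\operatorname{dist}(-e,C)>0$. Its range is totally ordered. It therefore satisfies the directedness assumption (P4) of [6] and is properly $C$-quasiconvex in $y$. It also inherits both pseudomonotonicity properties. Hence the lower bound, at accuracy $\theta\varepsilon$, holds under all the hypotheses of [6, Corollaries 4.7 and 4.8, Theorem 4.9] simultaneously.

(ii) Hiding affine pieces by small offsets goes back to [9]. Arguments in which a randomized method discovers one direction per query appear in [3, 12]. Inserting a second chain into each link of a first is used for minimax problems in [8]. The ingredients introduced here are the bifunction $\Phi$ and the feasible set that yields Lemma 3.3(ii).

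(iii) The feasible set is specially constructed and depends on $\varepsilon$. We make no claim for the case where $X$ is a Euclidean ball. For methods that solve subproblems involving $f$, the theorem counts the local evaluations made inside those subproblems.

The algorithm of [6] uses a global maximization, so its iteration count needs a separate argument. When $X$ lies in the unit ball, the truncated sets in [6, Algorithm 4.1] all equal $X$, and the method takes the following form.

**Algorithm 4.6** ([6, 7]). Fix $x_0\in X$, tolerances $\varepsilon_m\ge0$ tending to zero, and relaxations $\lambda_m\in[\alpha,1]$, where $0<\alpha<1$. At iteration $m$:

*Step 1.* Select $y_m\in X$ with $f(y,x_m)\in f(y_m,x_m)+\varepsilon_me-C$ for all $y\in X$.

*Step 2.* Let $x_m^+$ be the projection of $x_m$ onto $\{x\in X:f(y_m,x)\in-C\}$, and set
$$x_{m+1}=x_m+\lambda_m(x_m^+-x_m).$$

Step 1 is always possible in the scalar case, and it is possible under (P4) in the vector case [6, Lemma 4.2]. We call a run *exact* if Step 1 holds with zero tolerances. An exact run is permitted under every tolerance sequence.

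**Theorem 4.7.** *Let $\omega$ be a modulus and $0<\varepsilon\le10^{-3}$.*

(i) *Put $\delta=\omega^{-1}(\varepsilon/2)$. In any run of Algorithm 4.6 on an $\omega$-admissible bifunction, at most $256/(\alpha\varepsilon^2\delta^2)$ indices $m$ satisfy both $\varepsilon_m\le\varepsilon\delta/8$ and $r(x_m)>\varepsilon$.*

(ii) *Put $\delta=\omega^{-1}(72\varepsilon)$. On $X=[-\frac12,\frac12]^4$ there are a monotone $\omega$-admissible bifunction $f(x,y)=\langle F(x),y-x\rangle$ and a starting point with the following property. For every relaxation sequence, some exact run satisfies*
$$r(x_m)>\varepsilon\qquad\text{for all }m\le\frac1{21000\,\varepsilon^2\delta^2}.$$

*Proof.* (i) The function $\psi(\zeta)=\operatorname{dist}(\zeta,-C)$ is sublinear, 1-Lipschitz and nondecreasing for the order defined by $C$. Put
$$\Gamma(x)=\max_{y\in X}\psi(f(y,x)).$$
For $x,y\in X$, let $t=\delta/2$ and $w=(1-t)x+ty$. By (A1),
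$$tf(w,y)+(1-t)f(w,x)\in C.$$
Thus $t\psi(-f(w,y))\le\Gamma(x)$. Since $\|w-x\|\le\delta$, (A2) gives
$$r(x)\le\frac\varepsilon2+\frac{2\Gamma(x)}\delta.$$
Step 1 and the relation $f(y_m,x_m^+)\in-C$ give
$$\Gamma(x_m)\le\psi(f(y_m,x_m))+\varepsilon_m\le\|x_m-x_m^+\|+\varepsilon_m.$$
Each index being counted therefore has $\|x_m-x_m^+\|>\varepsilon\delta/8$.

On the other hand, if $\bar x$ solves AP, the relaxed projection inequality [6, Lemma 4.3] gives
$$\|x_{m+1}-\bar x\|^2\le\|x_m-\bar x\|^2-\lambda_m(2-\lambda_m)\|x_m-x_m^+\|^2.$$
Hence $\alpha\sum_m\|x_m-x_m^+\|^2\le4$, which proves (i).

(ii) Put $a=9\varepsilon$ and $\eta=a\delta$. For $x=(t,s,w,p)$, define
$$F(x)=\Big(a\Big[\frac t\delta+s\Big],\ \eta\Big(s+\frac12\Big),\ \frac p8,\ -\frac w8\Big).$$
Let $\Delta$ denote differences between two points, and write $\gamma=\Delta F_1$. The function $[\,\cdot\,]$ is nondecreasing and 1-Lipschitz, so $\gamma(\Delta t/\delta+\Delta s)\ge\gamma^2/a$. Therefore
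$$\langle\Delta F,\Delta x\rangle\ge\frac\delta a\bigl(\gamma^2-a\gamma\,\Delta s+a^2(\Delta s)^2\bigr)\ge0.$$
Thus $f$ is monotone, and the zero $(0,-\frac12,0,0)$ of $F$ solves AP.

We have $\|F\|\le1/4$ on $X$. With $\varrho=\|x-x'\|$,
$$|f(x,y)-f(x',y)|\le2\|F(x)-F(x')\|+\frac\varrho4
\le4a\min\{1,\varrho/\delta\}+\frac\varrho2\le\omega(\varrho),$$
because $\omega(\delta)=8a$. Hence $f$ is $\omega$-admissible.

Consider a point
$$x=(0,s,w,0),\qquad\tfrac14\le s\le\tfrac12,\qquad|w|\le4\eta.\tag{4.2}$$
Testing with $y=(-\frac12,s,w,0)$ shows that $r(x)\ge a/8>\varepsilon$.

Put $s^\circ=s/2-1/4\le0$. For $y=(t',s',w',p')$, direct calculation gives
$$f(y,x)=-at'\Big[\frac{t'}\delta+s'\Big]-\eta(s'-s^\circ)^2+\frac\eta4\Big(s+\frac12\Big)^2+\frac{p'w}8.$$
The first term is at most $\eta(s'_+)^2/4$, and $s'_+\le|s'-s^\circ|$. So the first two terms have nonpositive sum. Choose $\kappa\in\{-1,1\}$ with $\kappa w=|w|$. Then $y=(0,s^\circ,0,\kappa/2)$ maximizes $f(\cdot,x)$. At this point,
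$$F(y)=\Big(0,\ \frac\eta2\Big(s+\frac12\Big),\ \frac\kappa{16},\ 0\Big),\qquad
0\le f(y,x)\le\frac\eta4+\frac{|w|}{16}\le\frac\eta2.$$

The projection of $x$ onto the half-space $\{v:\langle F(y),v-y\rangle\le0\}$ is
$$x-\frac{f(y,x)}{\|F(y)\|^2}F(y).$$
It leaves the first and fourth coordinates unchanged and decreases $s$ by at most $64\eta^2$. It moves $w$ in the direction $-\kappa$ by at most $|w|+4\eta$, so the new third coordinate again has absolute value at most $4\eta$. This point belongs to $X$, and is therefore the projection required in Step 2. The same bounds hold after relaxation.

Start from $x_0=(0,\frac12,0,0)$ and always select the maximizer above. Then (4.2) holds for all $m\le1/(256\eta^2)$. Since $256\eta^2=20736\,\varepsilon^2\delta^2$, assertion (ii) follows. □

*Remark* 4.8. For $\omega(t)=t$, the operator in Theorem 4.7(ii) has a Lipschitz constant independent of $\varepsilon$. The extragradient method finds an $\varepsilon$-solution of this problem in $O(\varepsilon^{-2})$ steps [5]. Thus, in the worst case, Algorithm 4.6 gains nothing from monotonicity, linearity in $y$ or dimension four. On the full pseudomonotone class, however, Theorem 4.1 shows that no local algorithm can improve on the order $\varepsilon^{-4}$.
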